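\documentclass[a4paper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,dsfont}
\usepackage{cite}
\usepackage{enumerate}
\usepackage[margin=30mm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\med}{median}

\title{Concentration of Measure and Optimal Median-of-Means\\ under Interlaced Mixing}
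\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider samples in which the maximal correlation between any two disjoint parts is at most $\rho<1$. No ordering and no decay of the dependence is assumed. We prove that a randomly chosen half of such a sample satisfies the concentration of measure inequalities of McDiarmid and Talagrand, with the confidence parameter $x$ replaced by $x_*=x+x^2/\log(1/\rho)$. For every fraction larger than one half, concentration fails, however small $\rho$ is. For the whole sample we prove Talagrand's inequality for suprema of empirical processes, with a factor $2$ in front of the expectation which cannot be lowered. We then determine, for $\rho\le1/2$ and in every dimension, the minimax error of estimating a mean vector with confidence $1-e^{-x}$ from $n$ observations with covariance at most $\Sigma$, of which $n_o$ are adversarially corrupted. Up to absolute constants it equals $\sqrt{\tr\Sigma/n}+\sqrt{\|\Sigma\|(n_o+x_*)/n}$, and a median-of-means estimator attains it. The upper bounds apply to stationary random fields, such as models of bulk materials, sampled at a separation that does not depend on the required confidence.
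\end{abstract}

\section{Introduction}\label{sec:intro}

Hoeffding~\cite{hoeffding} showed in 1963 that a sum of bounded independent variables has Gaussian tails. The bounded differences inequality~\cite{mcdiarmid} and the inequalities of Talagrand~\cite{talagrand95,talagrand96} extend this from sums to Lipschitz functions and to suprema of empirical processes. Robust estimation in high dimension rests on these extensions. Lugosi and Mendelson~\cite{lugosi} proved that a median-of-means (MoM) estimator of the mean of $n$ i.i.d.\ vectors with covariance $\Sigma$ has an error of order
\begin{equation}\label{eq:LM}
\sqrt{\tr\Sigma/n}+\sqrt{\|\Sigma\|\,x/n}
\end{equation}
with probability $1-e^{-x}$; see~\cite{depersin,dkp} for corrupted samples. Here the dimension and the confidence enter through separate terms, because the supremum over all directions is concentrated.

Lovas and Tukora~\cite{lovas} recently studied the MoM estimator and the MoM process for $\alpha$-mixing sequences. They applied their bounds to bulk materials, where a random field is measured in $K$ groups at mutual distance at least $D$. Listing the groups one after another, they bound the error probability by a term that is exponentially small in $K$ plus a multiple of the mixing coefficient at distance $D$~\cite[Corollary~6.2]{lovas}. The second term does not decrease with $K$, so a smaller risk requires a larger separation. Moreover, their uniform bound takes the supremum inside each block, so that the complexity of the class is multiplied by the number of blocks.

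They also remark that the groups may be listed in any order. This is our starting point: the measurements are weakly dependent across \emph{every} partition of the groups into two sets. We ask how much of concentration of measure, and of~\eqref{eq:LM}, follows from this property alone.

\smallskip
Let $X=(X_1,\ldots,X_n)$ have coordinates in a measurable space $\X$, and write $X_J=(X_i)_{i\in J}$ for $J\subseteq[n]=\{1,\ldots,n\}$. The \emph{interlaced mixing coefficient} $\rho^*(X)$ is the smallest $r\ge0$ such that
\[
\bigl|\cov\bigl(f(X_J),g(X_{J'})\bigr)\bigr|\le r\sqrt{\var f(X_J)\,\var g(X_{J'})}
\]
for all disjoint $J,J'\subseteq[n]$ and all square-integrable $f(X_J)$, $g(X_{J'})$. Our only assumption on the dependence is
\begin{equation}\label{eq:M}\tag{M}
\rho^*(X)\le\rho\qquad\text{for a given }\rho\in(0,1).
\end{equation}
We use the notation
\[
L=\log(1/\rho),\qquad x_*=x+x^2/L\quad(x>0).
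\]
For independent variables one may let $\rho\to0$, and then $x_*\to x$. Condition~\eqref{eq:M} is inherited by functions of disjoint blocks. For stationary fields it follows from the corresponding $\alpha$-mixing condition by an argument of Bradley~\cite{bradley93}, recalled in Section~\ref{sec:spatial}.

The classical theory under~\eqref{eq:M} concerns sums. Bradley~\cite{bradley92} bounded their variance, Bryc and Smole\'nski~\cite{bryc} their moments, and Peligrad and Gut~\cite{peligrad} and Utev and Peligrad~\cite{utev} proved maximal inequalities of Rosenthal type. Concentration of general functions of dependent variables is known under assumptions that provide a coupling or a regeneration structure. These include contraction and $\phi$-mixing~\cite{marton,samson}, geometric ergodicity~\cite{adamczak}, Dobrushin's condition~\cite{kulske} and finitary codings~\cite{chazottes}. Interlaced mixing provides no such structure. It does not imply $\beta$-mixing, and its total variation analogue reduces to $m$-dependence for stationary sequences~\cite[Section~2.3]{bradley05}. We know of no earlier version of the inequalities of McDiarmid and Talagrand, or of~\eqref{eq:LM}, under~\eqref{eq:M}.

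\smallskip
The paper contains the following results.
\begin{itemize}
\item If each observation is retained independently with probability $s\le1/2$, then every Lipschitz function of the retained sample is concentrated as in the independent case, with $x_*$ in place of $x$ (Theorem~\ref{thm:conc}). This is a case of a transfer principle for arbitrary statistics of a half-sample (Theorem~\ref{thm:transfer}).

\item Talagrand's inequality for suprema of empirical processes holds for the whole sample, with centering at twice the expected supremum over a random half (Theorem~\ref{thm:Tal}). It gives a bound for the MoM process with no additive mixing term, and with the supremum outside the sum over the blocks (Theorem~\ref{thm:MoM}).

\item The fraction $1/2$ and the factor $2$ are exact, for every $\rho>0$ (Theorem~\ref{thm:sharp}). In particular, the bounded differences inequality is false for the whole sample. The term $x^2/L$ is also necessary (Remark~\ref{rem:xstar}).

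\item For $\rho\le1/2$, a MoM estimator of a mean vector satisfies~\eqref{eq:LM} with $n_o+x_*$ in place of $x$, and no estimator does better (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The proof for independent data uses symmetrization. We replace that step by a reweighting of the sample (Proposition~\ref{prop:trim}), which loses no logarithmic factor.

\item For stationary models of bulk materials, one fixed separation suffices for every confidence level and any number of analytes (Corollary~\ref{cor:bulk}).
\end{itemize}

\paragraph{Sources of the methods.}
Splitting the index set at random is the device used for sums in~\cite{bradley92,bryc}. Passing from a variance inequality to all moments by doubling the exponent is in the spirit of Aida and Stroock~\cite{aida}. Our counterexample is Shamir's secret sharing scheme~\cite{shamir} with random evaluation points. The reweighting combines the barrier function of Batson, Spielman and Srivastava~\cite{bss} with weights resembling those of Maronna~\cite{maronna}. For independent data, subsamples with bounded covariance were constructed in~\cite{csv,dkp}. We have not optimized numerical constants, apart from the $1/2$ and the $2$ above.

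\section{Main results}\label{sec:main}

Throughout this section $X$ satisfies~\eqref{eq:M}, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_p$ is the $L^p$ norm.

A \emph{half-sampling design} is a pair $(\omega,\omega')$ of identically distributed random elements, independent of $X$, together with a measurable map $A$ from their state space to the subsets of $[n]$, such that
\[
A(\omega)\cap A(\omega')=\emptyset\quad\text{almost surely}.
\]
The basic example is the \emph{Bernoulli design} with parameter $s\le1/2$. Here $\omega_i=\ind_{\{U_i\le s\}}$ and $\omega_i'=\ind_{\{U_i>1-s\}}$ for independent uniform variables $U_i\in[0,1]$, and $A(\omega)=\{i:\omega_i=1\}$.

A \emph{half-sample statistic} is a variable $F=\varphi(\omega,X)$, where $\varphi$ is measurable and $\varphi(a,\cdot)$ depends only on the coordinates in $A(a)$, for every $a$. We always write
\[
F'=\varphi(\omega',X),\qquad G=\E[F\mid X]=\E[F'\mid X].
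\]
The first lemma shows that a fixed proportion of the variance of $F$ is due to the design.

\begin{lemma}\label{lem:var}
Let $F$ be a square-integrable half-sample statistic with values in a Euclidean space. Then
\[
\E|G-\E G|^2\le\frac{1+\rho}{1-\rho}\,\E|F-G|^2,
\qquad
\E|F-\E F|^2\le\frac{2}{1-\rho}\,\E|F-G|^2 .
\]
\end{lemma}
\begin{proof}
We may assume $\E F=0$. Put $F_0=F-\E[F\mid\omega]$ and $F_0'=F'-\E[F'\mid\omega']$. Given $(\omega,\omega')$, these are centered functions of disjoint parts of $X$. Applying~\eqref{eq:M} to each coordinate and then the Cauchy--Schwarz inequality, we get $\E\langle F_0,F_0'\rangle\le\rho\,\E|F_0|^2$.

Both $F_0$ and $F_0'$ have conditional mean $G$ given $X$. With $r=\E|F_0-G|^2$, it follows that
\[
\E|G|^2-r\le\E\langle F_0,F_0'\rangle\le\rho\,\E|F_0|^2=\rho\bigl(\E|G|^2+r\bigr).
\]
Since $F_0-G=(F-G)-\E[F-G\mid\omega]$, we have $r\le\E|F-G|^2$. This gives the first inequality, and adding $\E|F-G|^2$ to both sides gives the second.
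\end{proof}

For real centered $X_i$, the Bernoulli design with $s=1/2$ and $F=2\sum_{i\in A(\omega)}X_i$ recover the inequality of Bradley~\cite{bradley92},
\begin{equation}\label{eq:bradley}
\var\Bigl(\sum_iX_i\Bigr)\le\frac{1+\rho}{1-\rho}\sum_i\var X_i .
\end{equation}

\begin{lemma}\label{lem:subg}
Suppose that $\E e^{\lambda\xi}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\R$. Then for $g\in\R$ and $p\ge2$,
\[
\E|g+\xi|^p\le(g^2+2p\sigma^2)^{p/2}.
\]
\end{lemma}
\begin{proof}
We may assume $\sigma>0$. Let $H=g^2+2p\sigma^2$, $a=pg/H$, $b=p/H$ and $u=b\sigma^2\le1/2$. The inequality $y\le e^{y-1}$, applied to $y=(g+\xi)^2/H$, gives
\[
H^{-p/2}\,\E|g+\xi|^p\le e^{-pu}\,\E e^{a\xi+b\xi^2/2}.
\]
If $\gamma$ is a standard normal variable independent of $\xi$, then
\[
\E e^{a\xi+b\xi^2/2}=\E e^{(a+\sqrt b\gamma)\xi}\le\E e^{(a+\sqrt b\gamma)^2\sigma^2/2}
=\frac1{\sqrt{1-u}}\exp\Bigl(\frac{a^2\sigma^2}{2(1-u)}\Bigr).
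\]
Here $a^2\sigma^2=pu(1-2u)$ and $(1-u)^{-1/2}\le e^u$. Hence $H^{-p/2}\E|g+\xi|^p\le e^{-pu+u+pu/2}\le1$.
\end{proof}

The hypothesis of the next theorem involves only the randomness of the design, with the data held fixed. It can therefore be checked by means of inequalities for independent variables.

\begin{theorem}[Transfer principle]\label{thm:transfer}
Let $p\ge2$ and let $F\in L^p$ be a real half-sample statistic. Suppose that $W\ge0$ is a function of $X$ such that, almost surely,
\[
\E\bigl[e^{\lambda(F-G)}\mid X\bigr]\le e^{\lambda^2W^2/2}\qquad\text{for all }\lambda\in\R .
\]
Then
\[
\|G-\E G\|_p\le3\sqrt{p_*}\,\|W\|_p,
\qquad
\|F-\E F\|_p\le\sqrt{11p_*}\,\|W\|_p .
\]
\end{theorem}
\begin{proof}
Assume that $\E F=0$ and $b:=\|W\|_p^2<\infty$. Put
\[
a=\|G\|_p^2,\qquad p'=\max(2,p/2),\qquad a'=\|G\|_{p'}^2,\qquad H=G^2+2pW^2 .
\]
The hypothesis gives $\E[(F-G)^2\mid X]\le W^2$, and Lemma~\ref{lem:subg} gives $\E[|F|^p\mid X]\le H^{p/2}$. In particular $\|F\|_p^2\le a+2pb$, so it suffices to prove that $a\le9p_*b$.

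\emph{Step 1 (the two halves agree).} We have
\[
\E[FF'\mid X]=G^2+\E[(F-G)(F'-G)\mid X]\ge G^2-W^2 .
\]
By Jensen's inequality and the triangle inequality in $L^{p/2}$,
\begin{equation}\label{eq:lower}
\E|FF'|^{p/2}\ge\E(G^2-W^2)_+^{p/2}\ge(a-b)_+^{p/2}.
\end{equation}

\emph{Step 2 (the two halves are weakly dependent).} Let $f,g\ge0$ be square-integrable functions of disjoint parts of $X$. Since $\sqrt{\var f\var g}\le\|f\|_2\|g\|_2-\E f\,\E g$, condition~\eqref{eq:M} yields
\[
\E[fg]\le(1-\rho)\,\E f\,\E g+\rho\,\|f\|_2\|g\|_2 .
\]
We apply this to $|F|^{p/2}$ and $|F'|^{p/2}$, given $(\omega,\omega')$, and average. If $\tilde X$ is a copy of $X$ independent of everything else, the result is
\[
\E|FF'|^{p/2}\le(1-\rho)\,\E\bigl|\varphi(\omega,X)\varphi(\omega',\tilde X)\bigr|^{p/2}+\rho\,\E|F|^p .
\]
By the Cauchy--Schwarz inequality given $(X,\tilde X)$, the first expectation on the right is at most $(\E H^{p/4})^2\le\|H\|_{p'/2}^{p/2}$. Together with~\eqref{eq:lower}, this gives
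\begin{equation}\label{eq:rec}
(a-b)_+^{p/2}\le(1-\rho)(a'+2pb)^{p/2}+\rho\,(a+2pb)^{p/2}.
\end{equation}

\emph{Step 3 (induction on $\lfloor\log_2p\rfloor$).} We first check that $a'\le\frac92p_*b$. For $p<4$ this follows from Lemma~\ref{lem:var}, because $\frac{1+\rho}{1-\rho}\le1+\frac2L\le\frac12p_*$. For $p\ge4$ it follows from the induction hypothesis, because $(p/2)_*\le p_*/2$.

Suppose that $a>9p_*b$, and let $t=b/a$. Then $a'<a/2$, $t<1/18$, $pt<1/9$ and $p^2t<L/9$. Dividing~\eqref{eq:rec} by its left-hand side, we obtain
\[
1\le(1-\rho)\Bigl(\frac{1/2+2pt}{1-t}\Bigr)^{p/2}+\rho\Bigl(1+\frac{(2p+1)t}{1-t}\Bigr)^{p/2}.
\]
The first term is at most $\frac{13}{17}(1-\rho)$. Since $2p+1\le\frac52p$, the second is at most
\[
\rho\exp\bigl(\tfrac{45}{34}p^2t\bigr)\le\rho^{29/34}\le\rho+\tfrac5{34}(1-\rho),
\]
by the weighted arithmetic--geometric mean inequality. Thus $1\le\rho+\frac{31}{34}(1-\rho)$, a contradiction.
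\end{proof}

We verify the hypothesis with the following consequence of Marton's transportation inequality~\cite{marton}; see~\cite[Theorem~8.6]{blm}.

\begin{lemma}\label{lem:marton}
Let $\omega_1,\ldots,\omega_n$ be independent and $\{0,1\}$-valued. Suppose that a real function $h$ on $\{0,1\}^n$ satisfies, for some functions $c_i\ge0$ and all $y,y'$,
\begin{equation}\label{eq:lip}
h(y)-h(y')\le\sum_{i=1}^nc_i(y)\ind_{\{y_i\ne y_i'\}},
\qquad
\sum_{i=1}^nc_i(y)^2\le\sigma^2 .
\end{equation}
Then $\E e^{\lambda(h(\omega)-\E h(\omega))}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\R$.
\end{lemma}

Condition~\eqref{eq:lip} makes sense on any product space. With constant $c_i$ it is the bounded differences condition, and in general it describes the functions covered by Talagrand's convex distance inequality. Let $\circ\notin\X$ be a symbol for a discarded observation.

\begin{theorem}[Concentration of measure on half of the sample]\label{thm:conc}
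Let $A\subseteq[n]$ contain each index with probability $s\le1/2$, independently of the other indices and of $X$. Put $Y_i=X_i$ for $i\in A$ and $Y_i=\circ$ otherwise. If a measurable function $h$ on $(\X\cup\{\circ\})^n$ satisfies~\eqref{eq:lip}, then for every $x\ge2$,
\[
\P\Bigl(|h(Y)-\E h(Y)|>10\,\sigma\sqrt{x+x^2/L}\Bigr)\le e^{-x}.
\]
\end{theorem}
\begin{proof}
The variable $F=h(Y)$ is a bounded half-sample statistic for the Bernoulli design. For fixed $X$ it satisfies~\eqref{eq:lip} as a function of $\omega$. By Lemma~\ref{lem:marton}, Theorem~\ref{thm:transfer} applies with $W=\sigma$. Markov's inequality with $p=x$ gives the claim, since $e\sqrt{11}<10$.
\end{proof}

\subsection{Suprema of empirical processes}

For suprema of sums no observation has to be discarded. Let $\C$ be a countable class of measurable functions $f:\X\to[-M,M]$, and set
\[
Z_J=\sup_{f\in\C}\sum_{i\in J}f(X_i),\qquad Z=Z_{[n]},\qquad v=\E\sup_{f\in\C}\sum_{i=1}^nf(X_i)^2 .
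\]
The quantity $v$ is the variance term of Talagrand's inequality~\cite{talagrand96}.

\begin{theorem}[Talagrand's inequality under interlaced mixing]\label{thm:Tal}
Let $A$ be a uniformly distributed subset of $[n]$, independent of $X$. For every $x\ge2$,
\[
\P\bigl(Z>2\,\E Z_A+24\sqrt{vx_*}+98Mx_*\bigr)\le e^{-x}.
\]
In particular, if the functions in $\C$ take values in $[0,1]$, then
\begin{equation}\label{eq:Talpos}
\P\bigl(Z>2\,\E Z+24\sqrt{x_*\E Z}+98x_*\bigr)\le e^{-x}.
\end{equation}
\end{theorem}
\begin{proof}
Suppose first that $\C$ is finite, and let $W^2=\max_f\sum_if(X_i)^2$. If $f$ attains the maximum in $Z_J$, then $Z_J-Z_{J'}\le\sum_{i\in J\triangle J'}|f(X_i)|$. By Lemma~\ref{lem:marton}, Theorem~\ref{thm:transfer} applies to $F=Z_A$ with this $W$. Averaging $Z\le Z_A+Z_{[n]\setminus A}$ over $A$ gives $Z\le2G$, and hence
\begin{equation}\label{eq:Zp}
\|(Z-2\E Z_A)_+\|_p\le6\sqrt{p_*}\,\|W\|_p,\qquad p\ge2 .
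\end{equation}

Now apply~\eqref{eq:Zp} to the class $\{f^2:f\in\C\}$. Its supremum over $[n]$ is $W^2$, its supremum over $A$ is at most $W^2$, and $\max_f\sum_if(X_i)^4\le M^2W^2$. Therefore
\[
\|W\|_p^2\le\|W^2\|_p\le2v+6M\sqrt{p_*}\,\|W\|_p,
\]
so that $\|W\|_p\le\sqrt{2v}+6M\sqrt{p_*}$. Substituting in~\eqref{eq:Zp}, we find
\[
\|(Z-2\E Z_A)_+\|_p\le6\sqrt{2vp_*}+36Mp_* .
\]
This extends to countable classes by bounded convergence. Markov's inequality with $p=x$ proves the first claim. For $[0,1]$-valued functions we have $Z_A\le Z$ and $v\le\E Z$.
\end{proof}

For any class, $2\E Z_A\le\E Z+\E\sup_f\sum_i\eps_if(X_i)$, where $\eps_i=2\ind_{\{i\in A\}}-1$ are independent signs. Thus the centering exceeds $\E Z$ by at most the Rademacher average.

\subsection{One half cannot be exceeded}

Let $q$ be a prime, $n\ge2$ and $k=\lfloor n/2\rfloor+1$. Let $P$ be a uniformly distributed polynomial of degree less than $k$ over the field $\Fq$. Let $t_1,\ldots,t_n$ be uniform in $\Fq$, independent of each other and of $P$, and put
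\begin{equation}\label{eq:shamir}
X_i=(t_i,P(t_i)),\qquad i\in[n].
\end{equation}

\begin{lemma}\label{lem:shamir}
The exchangeable sample~\eqref{eq:shamir} satisfies $\rho^*(X)\le\sqrt{n/q}$.
\end{lemma}
\begin{proof}
Of two disjoint sets $J,J'$, one has at most $k-1$ elements. We may assume that $J=[m]$ with $m\le k-1$. Identify $P$ with its coefficient vector, so that $P(t)=P\cdot e(t)$ with $e(t)=(1,t,\ldots,t^{k-1})$. The vectors $e(t)$ at $k$ or fewer distinct points are linearly independent. Let $V_j$ be the span of $e(t_1),\ldots,e(t_j)$.

Fix $a\in\Fq^k\setminus\{0\}$ and $j\le m$. If $a\notin V_{j-1}$, at most one value of $t_j$ gives $a\in V_j$. Indeed, two such values would give a nontrivial linear relation among the vectors $e(t)$ at no more than $j+1\le k$ distinct points. Hence $\P(a\in V_m)\le m/q$.

Given $X_J$, the vector $P$ is uniform on a coset of $V_m^\perp$. The character $\chi_a(P)=\exp(2\pi\mathrm i\,a\cdot P/q)$ therefore satisfies $\E[\chi_a(P)\mid X_J]=\chi_a(P)\ind_{\{a\in V_m\}}$. Every centered function of $P$ has the form $\psi=\sum_{a\ne0}\hat\psi_a\chi_a(P)$. Since $V_m$ is independent of $P$,
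\[
\E\bigl|\E[\psi\mid X_J]\bigr|^2=\sum_{a\ne0}|\hat\psi_a|^2\,\P(a\in V_m)\le\frac mq\,\E|\psi|^2 .
\]
Let $f(X_J)$ and $g(X_{J'})$ be centered, and take $\psi=\E[g\mid P]$. The $X_i$ are independent given $P$, so $|\E fg|=|\E f\psi|\le\sqrt{m/q}\,\|f\|_2\|g\|_2$.
\end{proof}

\begin{theorem}\label{thm:sharp}
In each of the following statements, $X$ is an exchangeable sample satisfying~\eqref{eq:M}. The number $\rho>0$ is arbitrary and may depend on $n$.
\begin{enumerate}[(i)]
\item Let $1/2<s\le1$, and define $Y$ as in Theorem~\ref{thm:conc}. For all large $n$ there are $X$ and a function $h$ satisfying~\eqref{eq:lip} with $c_i\equiv1$, $\sigma=\sqrt n$, such that
\[
\P\bigl(|h(Y)-t|\ge(s-\tfrac12)\,n/4\bigr)\ge\tfrac13\qquad\text{for every }t\in\R .
\]
\item Let $0<c<2$. There is $\gamma>0$, depending only on $c$, such that for every $n\ge2$ there are $X$ and a finite class of indicator functions with $\P(Z\ge c\,\E Z+\gamma n)\ge\gamma$.
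\end{enumerate}
\end{theorem}
\begin{proof}
Let $\theta,\eps\in(0,1)$. Take the sample~\eqref{eq:shamir} and any set $\mathcal Q$ of $\lfloor\theta q^k\rfloor$ polynomials of degree less than $k$. Let $\C$ consist of the indicators of their graphs.

If $P\in\mathcal Q$, then $Z_J=|J|$ for all $J$. If $P\notin\mathcal Q$ and the $t_i$ are distinct, then $Z_J\le k-1\le n/2$ for all $J$, because two distinct polynomials agree in at most $k-1$ points. For $q$ large enough, these two events have probability at least $\theta-\eps$ and $1-\theta-\eps$, respectively, and~\eqref{eq:M} holds by Lemma~\ref{lem:shamir}.

(i) Take $\theta=1/2$, $\eps=1/10$ and $h(Y)=Z_A$. Changing one coordinate of $Y$ changes $h$ by at most $1$. By the law of large numbers for $|A|$, both $\{h(Y)\le n/2\}$ and $\{h(Y)\ge n/2+(s-\frac12)n/2\}$ have probability at least $1/3$ for large $n$.

(ii) Choose $\theta$ with $c(1+2\theta)<2$, and let $\eps=\theta/2$. Then $\E Z\le(1+2\theta)n/2$ and $\P(Z=n)\ge\theta/2$. Take $\gamma=\min\{\theta/2,\,1-c(1+2\theta)/2\}$.
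\end{proof}

\subsection{The median-of-means process}

Let $\C$ be a countable class of measurable functions, not necessarily bounded, for which $\E f(X_i)$ is finite and does not depend on $i$. For disjoint blocks $I_1,\ldots,I_K\subseteq[n]$ of size $B$, put
\[
\mu_k(f)=\frac1B\sum_{i\in I_k}f(X_i)-\E f(X_1),
\qquad
N_\delta=\sup_{f\in\C}\#\{k:|\mu_k(f)|>\delta\}.
\]
An adversary who sees the whole sample may alter the observations in at most $n_o$ blocks. Let $\hat\mu(f)$ be any median of the $K$ values $\mu_k(f)$ computed from the altered sample. The count $N_\delta$ refers to the original sample, and $\P^*$ denotes outer probability.

\begin{theorem}\label{thm:MoM}
Suppose that $\Delta:=\frac12-(n_o+2\E N_\delta)/K>0$. If $x\ge2$ and $x_*\le\Delta^2K/250$, then
\[
\P^*\Bigl(\sup_{f\in\C}|\hat\mu(f)|>\delta\Bigr)\le e^{-x}.
\]
\end{theorem}
\begin{proof}
The blocks $X_{I_1},\ldots,X_{I_K}$ satisfy~\eqref{eq:M}, and $N_\delta$ is a supremum of sums of indicator functions of them. Since $\E N_\delta\le K/4$ and $\Delta\le1/2$, inequality~\eqref{eq:Talpos} shows that with probability at least $1-e^{-x}$,
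\[
N_\delta\le2\E N_\delta+12\sqrt{Kx_*}+98x_*<2\E N_\delta+\Delta K=K/2-n_o .
\]
On this event, for every $f$, fewer than $K/2$ of the altered block means lie outside $[-\delta,\delta]$. Hence every median lies in this interval.
\end{proof}

The hypothesis of~\cite[Theorem~2.6]{lovas} concerns $\max_k\P(\sup_f|\mu_k(f)|\ge\delta)$, which is an upper bound for $\E N_\delta/K$. For Gaussian vectors and linear functionals of norm one, that probability is small only if $\delta^2\gtrsim K\tr\Sigma/n$. We show next that $\E N_\delta/K$ is small as soon as $\delta^2\gtrsim(\tr\Sigma+K\|\Sigma\|)/n$.

\section{Robust estimation of a mean vector}\label{sec:mean}

For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm, and $\preceq$ is the positive semidefinite order.

\subsection{Reweighting the sample}

To bound $\E N_\delta$, we remove a little weight from the block means so that their empirical covariance becomes bounded. The weights must depend stably on the choice of the half-sample, so that Lemma~\ref{lem:var} can be used.

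Fix $y_1,\ldots,y_K\in\R^d$ and $\eta>0$. For $w\in\R^K$ let $S_w=\sum_kw_ky_ky_k^\top$. On the open convex set $\{w:S_w\prec I\}$ define
\[
R_w=(I-S_w)^{-1},\qquad q_k(w)=|R_wy_k|^2 .
\]

\begin{lemma}\label{lem:weights}
For every $u\in\R^K$, the system
\begin{equation}\label{eq:system}
w_k\bigl(1+\eta\,q_k(w)\bigr)=u_k^2,\qquad k\in[K],
\end{equation}
has exactly one solution $w=w(u)$ with $S_w\prec I$. It satisfies $0\le w_k\le u_k^2$, is a smooth function of $(u,y_1,\ldots,y_K)$, and does not depend on those $y_k$ for which $u_k=0$. Moreover,
\begin{equation}\label{eq:grad}
\sum_{l=1}^K\Bigl\|\frac{\partial R_{w(u)}}{\partial u_l}\Bigr\|_\HS^2\le\frac{4|u|^2}{\eta^2}.
\end{equation}
\end{lemma}
\begin{proof}
The function $w\mapsto\tr R_w$ is convex, with gradient $(q_k)_k$. Let $H\succeq0$ be its Hessian.

Any solution satisfies $0\le w_k\le u_k^2$, and $w_k>0$ exactly for $k\in J:=\{k:u_k\ne0\}$. So the solutions are the critical points of
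\[
\sum_{k\in J}(u_k^2\log w_k-w_k)-\eta\tr R_w
\]
on $\{w\in(0,\infty)^J:S_w\prec I\}$, the other coordinates being zero. This function is strictly concave, and it tends to $-\infty$ at the boundary and at infinity. It therefore has exactly one critical point, which involves only $(y_k)_{k\in J}$.

At a solution, the Jacobian in $w$ of the left-hand side of~\eqref{eq:system} is $D_1(I+D_2H)$, with diagonal matrices $D_1\succ0$ and $D_2\succeq0$. It is invertible, because $D_2H$ has nonnegative eigenvalues. Smoothness follows from the implicit function theorem and uniqueness.

By continuity, it suffices to prove~\eqref{eq:grad} when no $u_k$ vanishes. Let $\Lambda=\operatorname{diag}(w_k/u_k)$. Differentiating $u_k^2/w_k=1+\eta q_k(w)$ gives $2\Lambda^{-1}du=(\Lambda^{-2}+\eta H)\,dw$, that is,
\[
dw=\Lambda\zeta,\qquad\zeta=2(I+\eta\Lambda H\Lambda)^{-1}du .
\]
The linear map $du\mapsto\zeta$ has operator norm at most $2$. Furthermore,
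\[
dR=\sum_k\zeta_k\,\frac{w_k}{u_k}\,(R_wy_k)(R_wy_k)^\top .
\]
The squared Hilbert--Schmidt norm of the map $\zeta\mapsto dR$ is thus $\sum_k(w_kq_k/u_k)^2$. This is at most $|u|^2/\eta^2$, since $\eta w_kq_k\le u_k^2$ by~\eqref{eq:system}. Composing the two maps gives~\eqref{eq:grad}.
\end{proof}

\begin{proposition}\label{prop:trim}
Let $Y=(Y_1,\ldots,Y_K)$ be square-integrable vectors in $\R^d$ with $\rho^*(Y)\le\rho<1$. Put $\Gamma=\sum_k\E Y_kY_k^\top$, and let $z>0$ satisfy $z\ge4\|\Gamma\|$. There are weights $\bar w_k\in[0,1]$, which are measurable functions of $Y$, such that
\[
\sum_{k=1}^K\bar w_kY_kY_k^\top\preceq zI
\qquad\text{and}\qquad
\E\sum_{k=1}^K(1-\bar w_k)\le28\sqrt{\frac{K\tr\Gamma}{(1-\rho)z}} .
\]
\end{proposition}
\begin{proof}
The case $\Gamma=0$ is trivial. By scaling we may assume $z=2$, so that $\Gamma\preceq I/2$.

\emph{Step 1 (a Gaussian design).} Let $\omega$ be a standard Gaussian vector in $\R^K$, independent of $Y$. With $\omega'=-\omega$ and $A(\omega)=\{k:\omega_k>0\}$, this is a half-sampling design. Apply Lemma~\ref{lem:weights} with $y_k=Y_k$, $u_k=(\omega_k)_+$ and a constant $\eta$ to be chosen, and put
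\[
S=S_{w(u)},\qquad F=R_{w(u)}-I .
\]
Then $F$ is a matrix-valued half-sample statistic. Integrating~\eqref{eq:grad} along the segment from $0$ to $u$ gives $\|F\|_\HS\le|u|^2/\eta$, so $\phi:=\E\|F\|_\HS^2$ is finite.

The Gaussian Poincar\'e inequality, applied to each entry of $F$ given $Y$, and~\eqref{eq:grad} yield $\E\|F-\E[F\mid Y]\|_\HS^2\le4\E|u|^2/\eta^2=2K/\eta^2$. By Lemma~\ref{lem:var},
\begin{equation}\label{eq:V}
\phi-\|\E F\|_\HS^2\le V:=\frac{4K}{(1-\rho)\eta^2}.
\end{equation}

\emph{Step 2 (the mean of $F$).} Since $w_k\le u_k^2$ and $\E u_k^2=1/2$, we have $\E S\preceq\Gamma/2\preceq I/4$. Hence $\tau:=\tr\E S\le\frac12\tr\Gamma$ and $\|\E S\|_\HS^2\le\tau/4$. For a deterministic matrix $T$ with $\|T\|_\HS=1$, the inequality $S^2\preceq S$ gives
\[
\bigl(\E\tr(T^\top SF)\bigr)^2\le\phi\,\E\|ST\|_\HS^2\le\phi\,\tr\bigl(T^\top(\E S)T\bigr)\le\phi/4 .
\]
Thus $\|\E[SF]\|_\HS^2\le\phi/4$. As $F=S+SF$, we obtain $\|\E F\|_\HS^2\le(\tau+\phi)/2$. By~\eqref{eq:V}, $\phi\le2V+\tau$.

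\emph{Step 3 (the lost weight).} If $c\in[0,1)$ is an eigenvalue of $S$, the corresponding eigenvalue of $F$ is $f=c/(1-c)$, and $c/(1-c)^2=c+cf+f^2\le c+2f^2$. Therefore~\eqref{eq:system} gives
\[
\sum_k(u_k^2-w_k)=\eta\tr\bigl(S(I-S)^{-2}\bigr)\le\eta\bigl(\tr S+2\|F\|_\HS^2\bigr).
\]
Define $\bar w_k=2\E[w_k\mid Y]\in[0,1]$. Then $\sum_k\bar w_kY_kY_k^\top=2\E[S\mid Y]\preceq2I$, and
\[
\E\sum_k(1-\bar w_k)\le2\eta(3\tau+4V)\le3\eta\tr\Gamma+\frac{32K}{(1-\rho)\eta}.
\]
The minimum over $\eta$ is $2\sqrt{96K\tr\Gamma/(1-\rho)}$, and $2\sqrt{96}<28/\sqrt2$.
\end{proof}

\subsection{The minimax error}

Split the first $KB$ observations into $K$ blocks of size $B=\lfloor n/K\rfloor$. Let $\bar X_1,\ldots,\bar X_K\in\R^d$ be the block means of the possibly corrupted sample. With the lower median, let $\hat\mu$ be any minimizer of
\begin{equation}\label{eq:est}
m\longmapsto\sup_{|a|=1}\bigl|\med\bigl(\langle a,\bar X_1\rangle,\ldots,\langle a,\bar X_K\rangle\bigr)-\langle a,m\rangle\bigr| .
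\end{equation}
This is the multivariate MoM estimator used for independent data in~\cite{lugosinorms}, in a form that does not require knowledge of $\Sigma$.

\begin{theorem}\label{thm:upper}
Let $X_1,\ldots,X_n\in\R^d$ satisfy~\eqref{eq:M} with $\rho\le1/2$. Suppose that $\E X_i=\mu$ and $\cov(X_i)\preceq\Sigma$ for all $i$, and that at most $n_o$ observations are adversarially corrupted. Let $x\ge2$ and $K=\max\{8n_o,\lceil4000x_*\rceil\}\le n$. Then, for an absolute constant $c_1$,
\[
\P^*\biggl(|\hat\mu-\mu|>c_1\sqrt{\frac{\tr\Sigma+\|\Sigma\|\,(n_o+x+x^2/L)}{n}}\biggr)\le e^{-x}.
\]
\end{theorem}
\begin{proof}
Let $Y_k$ be the mean of the $k$-th uncorrupted block minus $\mu$. The case $\Sigma=0$ is trivial. Applying~\eqref{eq:bradley} to one-dimensional projections gives $\E Y_kY_k^\top\preceq3\Sigma/B$. We use Proposition~\ref{prop:trim} with
\[
z=\frac{6\cdot896^2\,\tr\Sigma+12K\|\Sigma\|}{B},
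\]
which yields $\E\sum_k(1-\bar w_k)\le K/32$. Put $\delta^2=32z/K$. For every unit vector $a$,
\[
\#\{k:|\langle a,Y_k\rangle|>\delta\}\le\sum_k(1-\bar w_k)+\frac1{\delta^2}\sum_k\bar w_k\langle a,Y_k\rangle^2\le\sum_k(1-\bar w_k)+\frac K{32}.
\]
Let $\C$ consist of the functionals $\langle a,\cdot\rangle$, with $a$ in a countable dense subset of the sphere. We have shown that $\E N_\delta\le K/16$, so Theorem~\ref{thm:MoM} applies with $\Delta\ge1/4$.

The lower median is continuous in $a$. Hence, outside an event of probability at most $e^{-x}$, the function~\eqref{eq:est} is at most $\delta$ at $m=\mu$, and therefore also at $m=\hat\mu$. This gives $|\hat\mu-\mu|\le2\delta$. Since $KB\ge n/2$, the claim follows.
\end{proof}

The lower bound for the term $x^2/L$ comes from independent noise with a common random shift.

\begin{lemma}\label{lem:shift}
Let $\xi_1,\ldots,\xi_n$ be independent standard normal variables. Let $N$ be an independent variable with values in $\{0,1,\ldots\}$ and $\P(N\ge m)=\rho^{2m}$. Then $X_i=\xi_i+N\sqrt{L/n}$, $i\in[n]$, satisfies~\eqref{eq:M}.
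\end{lemma}
\begin{proof}
Let $g=g(X)$ be square integrable, $\psi(m)=\E[g\mid N=m]$ and $D(m)=\psi(m+1)-\psi(m)$. The $\chi^2$-divergence between the laws of $X$ given $N=m+1$ and given $N=m$ is $e^L-1$. By the Cauchy--Schwarz inequality,
\[
D(m)^2\le\frac{1-\rho}{\rho}\,\var(g\mid N=m).
\]
We have $\psi(N)-\psi(0)=\sum_{j\ge1}D(N-j)\ind_{\{N\ge j\}}$. Since $N$ is memoryless, the $j$-th term has $L^2$ norm $\rho^j\|D(N)\|_2$. Hence
\[
\var\psi(N)\le\Bigl(\frac\rho{1-\rho}\Bigr)^2\E D(N)^2\le\frac\rho{1-\rho}\,\E\var(g\mid N),
\]
which is equivalent to $\var\E[g\mid N]\le\rho\var g$. If $f$ and $g$ depend on disjoint parts of $X$, then $\cov(f,g)=\cov(\E[f\mid N],\E[g\mid N])$, and~\eqref{eq:M} follows.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_2>0$ with the following property. Let $\Sigma\succeq0$, $0<\rho\le1/2$, $x\ge2$ and $n_o+x_*\le n$. For every estimator $\tilde\mu$ there are an exchangeable sample satisfying~\eqref{eq:M} and $\cov(X_i)\preceq\Sigma$, and a corruption of at most $n_o$ observations, such that
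\[
\P\biggl(|\tilde\mu-\E X_1|\ge c_2\sqrt{\frac{\tr\Sigma+\|\Sigma\|\,(n_o+x+x^2/L)}{n}}\biggr)>e^{-x}.
\]
\end{theorem}
\begin{proof}
It suffices to treat the four terms separately. The first three already occur for independent data (cf.~\cite{devroye,lugosi}), and we include the short arguments.

\emph{The trace.} Given $\mu$, let the $X_i$ be i.i.d.\ $\mathcal N(\mu,\Sigma)$, and give $\mu$ the prior $\mathcal N(0,\Sigma/n)$. The posterior is a translate of the law of $\gamma\sim\mathcal N(0,\Sigma/(2n))$. By Anderson's inequality, $\P(|\tilde\mu-\mu|\ge t)\ge\P(|\gamma|\ge t)$. Since $\E|\gamma|^4\le3(\E|\gamma|^2)^2$, the Paley--Zygmund inequality bounds this below by $3/16>e^{-2}$ for $t^2=\tr\Sigma/(8n)$. The same bound then holds for some fixed $\mu$.

\emph{Reduction to two laws.} For the other terms we work along a leading eigenvector of $\Sigma$, so we may assume $d=1$ and $\Sigma=1$. Suppose that two admissible models have means $\mu_0,\mu_1$ at distance $2t$, and that the laws of the observed data satisfy
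\begin{equation}\label{eq:twopoint}
\P_0\ge e^{-x/2}\,\P_1 .
\end{equation}
If $\P_1(|\tilde\mu-\mu_1|\ge t)\le e^{-x}$, then $\P_0(|\tilde\mu-\mu_0|\ge t)\ge e^{-x/2}(1-e^{-x})>e^{-x}$. So in one of the models an error of at least $t$ has probability greater than $e^{-x}$.

\emph{The terms $x$ and $n_o$.} Under $\P_1$ let all observations be zero. Under $\P_0$ let them be i.i.d., equal to $\theta^{-1/2}$ with probability $\theta$ and to zero otherwise. The means differ by $\sqrt\theta$. For $\theta=x/(4n)$, \eqref{eq:twopoint} holds because $(1-\theta)^n\ge e^{-2\theta n}$. For $\theta=n_o/(2n)>0$, let the adversary replace the nonzero values by zero whenever there are at most $n_o$ of them. This has probability at least $1/2\ge e^{-x/2}$, so~\eqref{eq:twopoint} holds again.

\emph{The term $x^2/L$.} We may assume $x\ge4L$, since otherwise $x^2/L\le4x$. Let $\P_0$ be the law of the sample in Lemma~\ref{lem:shift}, divided by $\sqrt2$. Its coordinates have variance at most $1$, because $L\le n$ and $\var N\le1$. Put $m=\lfloor x/(4L)\rfloor\ge x/(8L)$, and let $\P_1$ be the law of the same sample given $N\ge m$. Then $\P_0\ge\rho^{2m}\P_1$, which implies~\eqref{eq:twopoint}. As $N$ is memoryless, $\P_1$ is obtained from $\P_0$ by adding $m\sqrt{L/(2n)}$ to every coordinate. It is therefore admissible, and the means differ by at least $x/(8\sqrt{2Ln})$.
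\end{proof}

\begin{remark}\label{rem:xstar}
The same sample shows that the term $x^2/L$ is needed in Theorem~\ref{thm:conc}. Let $\rho\le1/2$, $s=1/2$ and $h(Y)=\#\{i\in A:X_i>0\}$, so that $\sigma=\sqrt n$. Given $N$, this variable is binomial. Its mean is $n/4$ if $N=0$, and at least $n/4+m\sqrt{Ln}/6$ if $N\ge m$, for any integer $1\le m\le\sqrt{n/L}$. A binomial median is within $1$ of the mean, so
\[
\P\bigl(|h(Y)-\E h(Y)|\ge m\sqrt{Ln}/12-1\bigr)\ge\tfrac12e^{-2Lm}.
\]
With $x=2Lm$, this deviation equals $\sigma x/(24\sqrt L)-1$.
\end{remark}

\section{Sampling of bulk materials: a fixed separation suffices}\label{sec:spatial}

\paragraph{Setting.}
Let $(C(t))_{t\in\R^3}$ be a strictly stationary random field with values in $\R^d$, for instance the concentrations of $d$ analytes. Denote the mean of $C(0)$ by $\mu$ and its covariance matrix by $\Sigma$. Following~\cite{lovas}, let $\alpha_N(D)$ be the supremum of $|\P(E\cap E')-\P(E)\P(E')|$ over events determined by two finite sets of sites that are at distance at least $D$ and have at most $N$ points in total. Put $\alpha^*(D)=\sup_N\alpha_N(D)$, and assume that $\alpha_N(D)\to0$ as $D\to\infty$ for each fixed $N$.

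The following lemma is the argument of Bradley~\cite{bradley93} for lattice fields, which builds on Kolmogorov and Rozanov~\cite{kr}.

\begin{lemma}\label{lem:alpha}
Let $f$ and $g$ be square-integrable functions of the field on two finite sets at distance at least $D$. Then their correlation $r$ satisfies $|r|\le\sin(2\pi\alpha^*(D))$.
\end{lemma}
\begin{proof}
Normalize $f$ and $g$ to have mean $0$ and variance $1$. Let $(f_j,g_j)$ be their translates by $jt$, for $j\le m$ and $t\in\R^3$, and put $U=m^{-1/2}\sum_jf_j$, $V=m^{-1/2}\sum_jg_j$. For large $|t|$, the variables $U$ and $V$ depend on sets at distance at least $D$. Hence
\[
|\P(U\le a,V\le b)-\P(U\le a)\P(V\le b)|\le\alpha^*(D)\qquad\text{for all }a,b .
\]
This property passes to weak limits, first at continuity points and then everywhere by right-continuity. As $|t|\to\infty$, the pairs $(f_j,g_j)$ converge in law to independent copies of $(f,g)$. Letting $m\to\infty$ afterwards, we obtain the inequality for a standard Gaussian pair with correlation $r$. At $a=b=0$ its left-hand side is $\arcsin|r|/(2\pi)$.
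\end{proof}

\begin{corollary}\label{cor:bulk}
Suppose that $\alpha^*(D)\le1/12$. The field is measured in $n$ finite groups of sites, with distance at least $D$ between different groups, and at most $n_o$ groups are corrupted. Let $x\ge2$, and let $\hat\mu$ be the estimator of Theorem~\ref{thm:upper} with $\rho=1/2$, computed from the $n$ group averages. There is an absolute constant $c_3$ such that, if $n\ge c_3(n_o+x^2)$, then
\[
\P^*\biggl(|\hat\mu-\mu|>c_3\sqrt{\frac{\tr\Sigma+\|\Sigma\|\,(n_o+x^2)}{n}}\biggr)\le e^{-x}.
\]
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:alpha}, the group averages satisfy~\eqref{eq:M} with $\rho=\sin(\pi/6)=1/2$. Each has mean $\mu$ and, by convexity, covariance at most $\Sigma$. Apply Theorem~\ref{thm:upper}.
\end{proof}

\begin{remark}[Choice of the design]
Once $\alpha^*(D)\le1/12$, any tolerance and any risk can be reached by adding groups at the same separation. In the bounds of~\cite[Corollary~6.2]{lovas}, the mixing coefficient has to be smaller than the risk. On the other hand, Lemma~\ref{lem:alpha} uses stationarity and sets of unbounded size, which those bounds do not need. Neither is required if~\eqref{eq:M} is assumed directly for the groups, and it is for that class of samples that Theorem~\ref{thm:lower} proves optimality.
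\end{remark}

\section*{Declaration of AI use}

This paper was written by Claude (Anthropic). The proofs have not been checked by a proof assistant.

\end{document}
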